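\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\sh}{sh}
\allowdisplaybreaks

\begin{document}
\title{Markov Perfect Equilibria in Liquidation Games with Market Drop-out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study closed-loop equilibria in the $N$-player liquidation game with market drop-out of Fu, Hager and Horst, for sellers and constant cost coefficients. Strategies are feedback rules that are continuous while the set of active players does not change, and that differ from liquidation at constant speed by at most a multiple of the open positions. For every $N\ge2$, every horizon and every positive permanent impact, we prove that no Markov perfect equilibrium is invariant under a rescaling of positions, although the game and its open-loop equilibrium are. We then prove that Markov perfect equilibria nevertheless exist: for two players and all parameters, and for any number of players if the permanent impact is sufficiently small. In both cases there are uncountably many, and their costs can be made arbitrarily close to the open-loop costs. The first result rests on unique continuation for an elliptic system. The second rests on convex integration, carried out successively on the faces of the state space.
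\end{abstract}

\section{Introduction}

Optimal liquidation under market impact, in the tradition of Almgren and Chriss \cite{AC}, becomes a game when several traders sell the same asset, since each of them bears the price decline caused by the others. In the equilibria of such games, traders with small positions typically sell short and buy back later; see \cite{CLV,FGHP}. Fu, Hager and Horst \cite{FHH} rule this out by a drop-out constraint, under which a position that has reached zero stays there. Building on Graewe, Horst and Sircar \cite{GHS}, they construct the open-loop equilibrium of the $N$-player game and of its mean-field limit. A constraint on the direction of trading is treated in \cite{FHH2}.

In an open-loop equilibrium each player takes the schedules of her competitors as given, including their drop-out times. If positions are observed, however, she can change those times through her own trading. The appropriate concept is then a Markov perfect equilibrium: a profile of feedback rules that is a Nash equilibrium from every time and every vector of positions. In this paper we ask whether the game with drop-out has such an equilibrium.

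Closed-loop equilibria in trading games have mostly been obtained from Riccati equations. Carlin, Lobo and Viswanathan \cite{CLV} derive such equations for a liquidation game, and Carmona and Yang \cite{CY} study a two-player model numerically. Micheli, Muhle-Karbe and Neuman \cite{MMN} prove existence on an infinite horizon for small price impact. Fiechtner and Blanchet \cite{FB} construct affine subgame-perfect equilibria under transient impact. The drop-out constraint destroys the linear-quadratic structure behind these results. A similar difficulty occurs in games with exhaustible resources, which Harris, Howison and Sircar \cite{HHS} approach by asymptotic expansions and numerical methods.

The general theory of deterministic differential games does not answer the question either. Bressan and Shen \cite{BS1} and Bressan \cite{Bressan} show that the Hamilton--Jacobi system of a feedback equilibrium is typically not hyperbolic, so that its Cauchy problem is ill posed. There are existence results for special games with a one-dimensional state \cite{BS2,CP} and for strategies with memory \cite{Av}, and there is a uniqueness result in the analytic class \cite{PC}.

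We consider sellers with constant cost coefficients, and feedback rules that are continuous between drop-out times and satisfy a growth bound. Our first result is negative. The game is unchanged if all positions are multiplied by the same constant. The open-loop equilibrium shares this invariance, and so do linear feedback rules. We show that no Markov perfect equilibrium shares it, however short the horizon and however weak the interaction. The reason is that scale invariance turns the equilibrium equation of the last two active players into an elliptic system. Unique continuation from the terminal time forces their costs to be those of the game \emph{without} drop-out. In that game a player with no position earns a strictly positive profit, which is precisely what the constraint forbids.

Our second result is that equilibria exist once the symmetry is given up. For two players this holds for all parameters. For $N\ge3$ players we prove it when the permanent impact is small. We start from the open-loop costs of \cite{FHH}, which fail to solve the equilibrium equation, and remove the error by adding rapid oscillations. This barely changes the costs, but it changes their gradients, which are the strategies.

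The method is convex integration. Adding oscillations in stages and compensating them with a second harmonic are ideas of Nash \cite{Nash} and Kuiper \cite{Kuiper}. The use of general loops is due to Gromov \cite{Gromov}; see also M\"uller and \v Sver\'ak \cite{MS}. Drop-out adds three difficulties. The influence that the players have on each other, which drives the construction, degenerates at the terminal time and whenever a position becomes small. The strategies must obey a uniform bound in these very regions, because otherwise a deviation may have no outcome. Finally, the boundary data of the $N$-player equation are the oscillating solutions of the games with fewer players. We deal with all three by attaching an intrinsic scale to each player and by estimating the open-loop equilibrium on these scales.

Section~\ref{sec:model} presents the model, the main results and a verification argument. Section~\ref{sec:eq} shows how to correct approximate solutions of the equilibrium equation. The main results are proved in Section~\ref{sec:analysis}, and Section~\ref{sec:concl} lists what remains open. Two computations are deferred to the appendix.

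{\sl Notation.} We write $s=T-t$ for the remaining time and $\partial_j$ for $\partial/\partial x_j$. The gradient $\nabla$ includes the time derivative, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ in estimates may change from line to line.

\section{The Model}\label{sec:model}

\subsection{The liquidation game with market drop-out}

Player $i\in\{1,\dots,N\}$ holds $x_i\ge0$ shares at time $t$. She chooses a portfolio process from the set $\mathcal A(t,x_i)$ of all $X^i\in H^1([t,T])$ with $X^i_t=x_i$ and $X^i_T=0$ that stay at zero after first reaching it. Her selling rate is $\xi^i=-\dot X^i$. As in \cite{FHH}, her cost is
\[
\int_t^T\Big(\frac\eta2(\xi^i)^2+\frac\kappa NX^i\sum_{j=1}^N\xi^j+\frac\lambda2(X^i)^2\Big)dt'.
\]
The following assumption is in force throughout.

\begin{ass}
We have $N\ge2$ and $T>0$, and the coefficients $\eta>0$, $\kappa>0$ and $\lambda\ge0$ are constant.
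\end{ass}

After dividing by $\eta$ we may take $\eta=1$, and we put $k=\kappa/N$. The term $j=i$ contributes the constant $kx_i^2/2$, which we omit. The cost is then
\[
J^i(X)=\int_t^TL^i(X,\xi)\,dt',\qquad L^i(x,\xi)=\frac12\xi_i^2+kx_i\sum_{j\ne i}\xi_j+\frac\lambda2x_i^2 .
\]
The state space $\Omega=(-1,T)\times[0,\infty)^N$ is the disjoint union of the \emph{faces}\footnote{Initial times in $(-1,0)$ are included only to make the faces open. The proof of Theorem~\ref{thm:non} uses only times close to $T$.}
\[
\Omega_S=\{(t,x)\in\Omega:\ x_i>0\text{ if and only if }i\in S\},\qquad S\subset\{1,\dots,N\}.
\]
We call the players in $S$ active and regard $\Omega_S$ as an open subset of $\bR^{1+|S|}$.

\subsection{Markov perfect equilibria}

\begin{definition}
A \emph{feedback profile} is a map $\varphi:\Omega\to\bR^N$ that is continuous on each face, satisfies $\varphi_i=0$ where $x_i=0$, and for some constant $C$ obeys
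\begin{equation}\label{growth}
\Big|\varphi(t,x)-\frac{x}{T-t}\Big|\le C|x|.
\end{equation}
An \emph{outcome} from $(t,x)$ is a path $X\in\prod_j\mathcal A(t,x_j)$ with $\xi^j=\varphi_j(\cdot,X)$ a.e.\ for all $j$. An \emph{$i$-deviation} is a path in the same set for which this holds for all $j\neq i$. The profile is a \emph{Markov perfect equilibrium} if
\[
J^i(X)\le J^i(\widetilde X)
\]
for every $(t,x)\in\Omega$, every player $i$, every outcome $X$ and every $i$-deviation $\widetilde X$ from $(t,x)$. It is \emph{scale invariant} if $\varphi(t,ax)=a\varphi(t,x)$ for all $a>0$.
\end{definition}

Condition \eqref{growth} guarantees that outcomes exist and that every strategy is available to a deviating player (Lemma~\ref{lem:adm}). Outcomes need not be unique. In equilibrium, however, they all have the same costs, because every outcome is also a deviation. We denote these costs by $V^i(t,x)$. The costs in the open-loop equilibrium, which we recall in Section~\ref{sec:ol}, are denoted by $\bar V^i(t,x)$.

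\begin{theorem}\label{thm:non}
No Markov perfect equilibrium is scale invariant. Consequently, the set of Markov perfect equilibria is either empty or uncountable.
\end{theorem}

\begin{theorem}\label{thm:ex}
Suppose that either
\begin{itemize}
\item[i)] $N=2$, or
\item[ii)] $N\ge3$ and $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $N,T,\eta$ and $\lambda$.
\end{itemize}
Then for every $\varepsilon>0$ there is a Markov perfect equilibrium whose costs are continuous on $\Omega$, are of class $C^1$ on each face, and satisfy
\[
|V^i(t,x)-\bar V^i(t,x)|\le\varepsilon|x|^2\qquad\text{for all }(t,x)\in\Omega\text{ and all }i.
\]
\end{theorem}

\subsection{Heuristics}

Let $V=(V^i)_{i\in S}$ be of class $C^1$ on $\Omega_S$. For distinct $i,j\in S$ we put
\begin{equation}\label{pBF}
p_i=\partial_iV^i,\qquad B_{ij}=kx_i-\partial_jV^i,\qquad
F^i=\partial_tV^i-\frac12p_i^2+\sum_{j\ne i}B_{ij}p_j+\frac\lambda2x_i^2,
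\end{equation}
and we set $B_{ii}=0$. Dynamic programming leads to the \emph{equilibrium equation} $F=0$ and to the rates $\varphi=p$. The number $B_{ij}$ is the marginal harm that player $j$ does to player $i$ by selling faster.

The following observation explains both theorems, although the proofs do not rely on it. Linearize the equation for two players and freeze its coefficients. A plane wave with frequency $(n_0,\zeta_1,\zeta_2)$ exists when
\[
(n_0-p\cdot\zeta)^2=B_{12}B_{21}\,\zeta_1\zeta_2 .
\]
For two sellers we expect $B_{12}B_{21}>0$. Scale invariant functions can oscillate in space only through the ratio $x_2/x_1$. For them $\zeta_1\zeta_2<0$, there are no real waves, and the equation is elliptic and rigid. Real waves do exist if $\zeta_1\zeta_2>0$, for instance in the direction of the total position. Their quadratic self-interaction can be used to cancel an error in the equation.

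\subsection{Admissibility and verification}

\begin{lemma}\label{lem:adm}
Let $\varphi$ be a feedback profile and $(t,x)\in\Omega$. An outcome from $(t,x)$ exists, and every $X^i\in\mathcal A(t,x_i)$ is the $i$-th component of an $i$-deviation. Every outcome satisfies
\begin{equation}\label{twap}
\Big|\xi_{t'}-\frac xs\Big|+\Big|\frac{X_{t'}}{T-t'}-\frac xs\Big|\le C|x|\qquad\text{for a.e. }t'\in(t,T).
\end{equation}
\end{lemma}

\begin{proof}
Within a face, Peano's theorem gives a local solution for the players who follow $\varphi$. Put $R=X/(T-t')$. By \eqref{growth}, $|\dot R^j|\le C|R|$ for each of these players. For a deviating player, $|R^i|\le\|\xi^i\|_{L^2}(T-t')^{-1/2}$, which is integrable. By Gr\"onwall's inequality the other $R^j$ are bounded, and hence so are the $\xi^j$. The solution therefore extends up to $T$ or until another position vanishes. In the latter case we restart on the smaller face, which happens at most $N$ times. Boundedness of $R^j$ gives $X^j_T=0$. For an outcome, $|\dot R|\le C|x|/s$, and \eqref{twap} follows.
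\end{proof}

\begin{proposition}\label{prop:ver}
Let $V:\Omega\to\bR^N$ be continuous, with $|V|\le C|x|^2/s$ and $V^i=0$ where $x_i=0$. Suppose that on each face $V$ is of class $C^1$, solves $F=0$ and satisfies $|p_i-x_i/s|\le C|x|$. Then the rates $\varphi_i=p_i$ of the active players form a Markov perfect equilibrium with costs $V$.
\end{proposition}

\begin{proof}
Let $X$ be an $i$-deviation. It passes through finitely many faces, and on each of them
\[
\frac d{dt'}V^i(t',X)+L^i(X,\xi)=\frac12\big(\xi^i-\varphi_i(t',X)\big)^2\quad\text{a.e.}
\]
The function $V^i(\cdot,X)$ is continuous. It tends to zero at $T$ because $|X_{t'}|^2/(T-t')\le\int_{t'}^T|\xi|^2$. Hence $J^i(X)\ge V^i(t,x)$, with equality for every outcome.
\end{proof}

\section{The equilibrium equation}\label{sec:eq}

In this section there are $m\ge2$ active players and $O\subset\bR^{1+m}$ is open. Points of $O$ are denoted by $z$, and a \emph{tolerance} is a positive continuous function on $O$.

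\subsection{States and shapes}

We call $y=(p,B,F)$ the \emph{state} of $V$ at a point. It determines $\nabla V$ at that point. If a matrix $e$ with rows $e^i=(e^i_0,e^i_1,\dots,e^i_m)$ is added to $\nabla V$, the state becomes $y\oplus e=(p',B',F')$, where
\begin{equation}\label{oplus}
\begin{split}
p_i'&=p_i+e^i_i,\qquad B'_{ij}=B_{ij}-e^i_j\quad(j\ne i),\\
F'^{\,i}&=F^i+e^i_0-\sum_{j=1}^mp_je^i_j-\frac12(e^i_i)^2+\sum_{j\ne i}B'_{ij}e^j_j .
\end{split}
\end{equation}
For $a\in(0,\infty)^m$ and $\bar p\in\bR^m$ these formulas are invariant under the change of units
\begin{equation}\label{units}
p_i\mapsto\frac{p_i-\bar p_i}{a_i},\quad B_{ij}\mapsto\frac{a_jB_{ij}}{a_i^2},\quad F^i\mapsto\frac{F^i}{a_i^2},\quad
e^i_j\mapsto\frac{a_je^i_j}{a_i^2},\quad e^i_0\mapsto\frac{e^i_0-\sum_j\bar p_je^i_j}{a_i^2}.
\end{equation}
This change maps rank-one matrices $\mu\otimes n$ to rank-one matrices.

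Suppose that no row of $B$ vanishes. The players' \emph{scales} $D_i>0$ are defined by
\begin{equation}\label{D}
D_i^4=\sum_jB_{ij}^2D_j^2,\qquad i=1,\dots,m.
\end{equation}
For $\log D$ this is a fixed-point equation with contraction constant $1/2$ in the maximum norm. So $D$ is unique and depends smoothly on $B$. For $m=2$ we have $D_i^3=B_{ij}^2|B_{ji}|$.

The \emph{units of $y$} are given by \eqref{units} with $a=D$ and $\bar p=p$. In these units $y=(0,\hat B,f)$, where
\[
\hat B_{ij}=B_{ij}D_j/D_i^2,\qquad f_i=F^i/D_i^2 .
\]
We call $(\hat B,f)$ the \emph{shape} of $y$. It is invariant under \eqref{units}. We write $[e]_y$ for the Euclidean norm of $e$ in the units of $y$, and $[e]_V$ if $y$ is the state of $V$. In particular, $|e^i_i|\le D_i[e]_y$.

The rows of $\hat B$ are unit vectors. By compactness, if $f$ is bounded and $[e]_y$ is sufficiently small, then for $y'=y\oplus e$ and all matrices $\tilde e\neq0$,
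\begin{equation}\label{lip}
|\hat B'-\hat B|+|f'-f|+\max_i\Big|\log\frac{D_i'}{D_i}\Big|+\Big|\log\frac{[\tilde e]_{y'}}{[\tilde e]_y}\Big|\le C[e]_y .
\end{equation}

All our corrections are made with the following standard device.

\begin{lemma}\label{lem:corr}
Let $n\in\bR^{1+m}$ and let $O'\subset O$ be open. Let $\gamma:O\times\bR\to\bR^m$ be continuous, $2\pi$-periodic with mean zero in its second variable, and zero for $z$ outside a compact subset of $O'$. For every $\varepsilon>0$ there are $w\in C_c^\infty(O';\bR^m)$ and $\Lambda>0$ with
\[
|w(z)|<\varepsilon,\qquad|\nabla w(z)-\gamma(z,\Lambda n\cdot z)\otimes n|<\varepsilon\qquad\text{for all }z.
\]
\end{lemma}

\begin{proof}
After mollification, $\gamma$ is smooth. Its primitive $\Gamma(z,\theta)=\int_0^\theta\gamma(z,\cdot)$ is periodic. Take $w(z)=\Lambda^{-1}\Gamma(z,\Lambda n\cdot z)$ with $\Lambda$ large.
\end{proof}

We also use that $O$ has covering dimension $m+1$. Thus every open cover of $O$ has a countable, locally finite refinement by relatively compact open \emph{cells} such that each point lies in at most $m+2$ cells.

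\subsection{Flexible shapes}

Let $df_y(e)$ be the derivative of $h\mapsto f(y\oplus he)$ at $h=0$. A \emph{wave} at $y=(0,\hat B,f)$ is a pair $(\mu,n)$ with $df_y(\mu\otimes n)=0$. Its \emph{drift} $Q\in\bR^m$ is defined by
\[
f(y\oplus h\,\mu\otimes n)=f+h^2Q+O(h^3).
\]
The wave is \emph{good for $\alpha\in\bR^m$} if $\alpha\cdot Q<0$ and $\alpha\cdot df_y(\nu\otimes n)\ne0$ for some $\nu\in\bR^m$. A shape is \emph{flexible} if for each $\alpha\ne0$ it has a good wave that extends to a continuous family of waves at all nearby shapes.

Since the unit sphere is compact, the set of flexible shapes is open. Moreover, for shapes in a compact set of flexible shapes and $\alpha$ in a compact subset of $\bR^m\setminus\{0\}$, we can choose $\mu,\nu,n$ uniformly bounded such that
\begin{equation}\label{good}
df_y(\mu\otimes n)=0,\qquad\alpha\cdot Q=-1,\qquad\alpha\cdot df_y(\nu\otimes n)=1 .
\end{equation}

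\begin{lemma}\label{lem:flex}
\begin{itemize}
\item[i)] All shapes in the compact set $\mathcal P=\{(\hat B,0):\hat B_{ij}\ge0\text{ for all }i,j\}$ are flexible.
\item[ii)] If $m=2$ and $\hat B_{12}=\hat B_{21}=1$, then the shapes with $f=(0,-G)$ or $f=(-G,0)$ are flexible for every $G>0$.
\end{itemize}
\end{lemma}

Part i) allows entries of $\hat B$ to vanish. This is essential, because a player who is about to drop out has almost no influence on the larger players.

\begin{proof}
Part ii) is proved in the appendix. For i), write $n=(n_0,\zeta)$ and $\delta_j=\mu_j\zeta_j$. At $f=0$, formula \eqref{oplus} gives $df_y(\mu\otimes n)=n_0\mu+\hat B\delta$. So every $\delta$ for which no component of $\hat B\delta$ vanishes yields a wave
\[
n_0=1,\qquad\mu=-\hat B\delta,\qquad\zeta_j=\delta_j/\mu_j .
\]
At nearby shapes we keep $n_0$ and $\delta$ fixed. The wave condition is then a smooth perturbation of $\mu+\hat B\delta=0$ by a term linear in $f$, and the implicit function theorem provides the required family. By \eqref{oplus},
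\[
\alpha\cdot Q=\frac12\sum_j\alpha_j\delta_j^2-(\alpha\cdot\hat B\delta)\sum_j\frac{\delta_j^2}{(\hat B\delta)_j}.
\]
Let $\delta$ be the $l$-th unit vector plus $h(1,\dots,1)$, with $h\ne0$ small. The row sums of $\hat B$ are positive and $\hat B_{ll}=0$. Hence the term $j=l$ of the last sum is of exact order $1/h$, while the other terms are $O(h)$.

If $(\hat B^\top\alpha)_l\ne0$ for some $l$, then $\alpha\cdot Q\to-\infty$ as $h\to0$ from one side. If $\hat B^\top\alpha=0$, then some $\alpha_l$ is negative, and $\alpha\cdot Q\to\alpha_l/2$. In both cases $\alpha\cdot Q<0$ on an open set of $\delta$.

Finally, choose $j$ with $\alpha_j\ne0$ and let $\nu$ be the $j$-th unit vector. Then $\alpha\cdot df_y(\nu\otimes n)$ vanishes only if $\alpha_j(\hat B\delta)_j=(\hat B^\top\alpha)_j\delta_j$. This equation defines a hyperplane, since row $j$ is non-zero and $\hat B_{jj}=0$. We choose $\delta$ off this hyperplane.
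\end{proof}

\subsection{Existence of solutions}

A \emph{gauge} is a positively $1$-homogeneous function $\Phi:\bR^m\to[0,\infty)$ that is smooth and positive away from the origin. It need not be convex. The next lemma reduces $\Phi(f)$ by a fixed factor at every point.

\begin{lemma}\label{lem:stage}
Let $\Phi$ be a gauge, $\mathcal K$ a compact set of flexible shapes and $\rho>0$. There is $\vartheta\in(0,1)$ with the following property. Suppose that $V\in C^1(O;\bR^m)$ has all its shapes in $\mathcal K$ and that $\Phi(f)\le b$ on $O$, where $0<b\le1$. Then for every tolerance $\varepsilon$ there is a smooth $w$ with $|w|\le\varepsilon$ and $[\nabla w]_V\le\rho\sqrt b$ such that $V+w$ satisfies $\Phi(f)\le(1-\vartheta)b$ on $O$.
\end{lemma}

\begin{proof}
Put $h^2=2\vartheta b$, where $\vartheta$ will be fixed at the end. Cover $O$ by cells $O_a$ so small that on $O_a$ the state of $V$ has the form $y_a\oplus e$ with $[e]_{y_a}\le h^2$. Here $y_a$ is a fixed state with shape in $\mathcal K$. By \eqref{lip}, the norms belonging to overlapping cells differ by a factor of at most two. Choose $\chi_a\in C_c(O_a)$ with $\sum_a\chi_a^2=1$.

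We correct $V$ on those cells with $\Phi(f(y_a))\ge b/2$, one after another. Suppose that a point has been affected by $j$ corrections. We show by induction on $j\le m+2$ that its current state $y$ satisfies
\begin{equation}\label{ind}
y=y_a\oplus e,\qquad[e]_{y_a}\le K_jh,\qquad|f(y)-f(y_a)|\le K_jh^2
\end{equation}
for every cell $O_a$ containing it. The constants $K_j$ are independent of $V$, $b$ and $\vartheta$, provided $\vartheta$ is small. The case $j=0$ is clear. Below, implied constants may depend on $K_j$.

To correct the cell $O_a$ we work in the units of $y_a$. Let $\alpha=\nabla\Phi(f(y_a))$ and choose $\mu,\nu,n$ as in \eqref{good} at $y_a$. With $y=y(z)$ the current state, put
\[
\beta=-\alpha\cdot df_y(\mu\otimes n)=O(h),\qquad\tilde\mu=\mu+\beta\nu .
\]
Then $df_y(\tilde\mu\otimes n)=O(h)$ and $\alpha\cdot df_y(\tilde\mu\otimes n)=O(h^2)$. Consider the loop
\[
\gamma(z,\theta)=\sqrt2\,h\chi_a\cos\theta\;\tilde\mu+h^2\chi_a^2\cos2\theta\;\nu .
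\]
By Taylor's formula,
\begin{align*}
f(y\oplus\gamma\otimes n)-f(y)={}&\sqrt2\,h\chi_a\cos\theta\;df_y(\tilde\mu\otimes n)\\
&+h^2\chi_a^2\big(\cos2\theta\;df_{y_a}(\nu\otimes n)+2\cos^2\theta\;Q\big)+O(h^3).
\end{align*}
This increment is $O(h^2)$. Since $\cos2\theta-2\cos^2\theta=-1$, its scalar product with $\alpha$ equals $-h^2\chi_a^2+O(h^3)$ for \emph{every} $\theta$. We realize the loop by Lemma~\ref{lem:corr}, with a gradient error of at most $h^3$ and a function bounded by $\varepsilon/(m+2)$. This proves \eqref{ind} for $j+1$.

Since $|f(y_a)|\ge cb$, we have $\nabla\Phi=\alpha+O(h^2/b)=\alpha+O(\vartheta)$ along the increment. The correction therefore changes $\Phi(f)$ by $h^2\big(-\chi_a^2+O(\sqrt\vartheta)\big)$.

Let $w$ be the locally finite sum of all corrections, and take $\vartheta$ small. If all cells containing a point have been corrected, then $\Phi(f)$ has decreased there by at least $h^2/2=\vartheta b$. At any other point, \eqref{ind} gives $\Phi(f)\le b/2+O(h^2)\le(1-\vartheta)b$. Finally, $[\nabla w]_V=O(h)\le\rho\sqrt b$.
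\end{proof}

We now iterate the lemma, with $\rho$ so small that \eqref{lip} applies. In stage $j\ge0$ we use the bound $b_j=(1-\vartheta)^jb$ and the tolerance $2^{-j-1}\varepsilon$. This is possible as long as the shapes stay in $\mathcal K$. Since $\sum_j\sqrt{b_j}\le C\sqrt b$, estimate \eqref{lip} shows that the shapes move by at most $C\sqrt b$ in total, and that scales and norms remain comparable to the initial ones. If the shapes do stay in $\mathcal K$, the corrections therefore converge in $C^1_{\rm loc}$. Their sum $w$ satisfies
\begin{equation}\label{limit}
|w|\le\varepsilon,\qquad[\nabla w]_V\le C\sqrt b,\qquad V+w\text{ solves }F=0 .
\end{equation}

\begin{proposition}\label{prop:small}
There are $\delta_*,C>0$, depending only on $m$, with the following property. Suppose that all shapes of $V\in C^1(O;\bR^m)$ lie within distance $\delta\in(0,\delta_*]$ of $\mathcal P$. Then for every tolerance $\varepsilon$ there is $w\in C^1(O;\bR^m)$ with $|w|\le\varepsilon$ and $[\nabla w]_V\le C\sqrt\delta$ such that $V+w$ solves $F=0$.
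\end{proposition}

\begin{proof}
Let $\mathcal K$ be a compact neighbourhood of $\mathcal P$ consisting of flexible shapes, and take $\Phi=|\cdot|$ and $b=\delta$. If $\delta$ is small, the shapes cannot leave $\mathcal K$, and \eqref{limit} applies.
\end{proof}

For two players the error need not be small. Define the open set
\[
\mathcal F=\Big\{f\in\bR^2:\ f_1<d_2-\tfrac12d_1^2\ \text{ and }\ f_2<d_1-\tfrac12d_2^2\ \text{ for some }d\in\bR^2\Big\}.
\]
It contains the origin. The condition $f\in\mathcal F$ says that some pair of trading rates lets both players do strictly better than $V$ promises.

\begin{proposition}\label{prop:large}
Let $m=2$ and $V\in C^1(O;\bR^2)$. Suppose that $B_{12},B_{21}>0$ and that $f$ takes values in a compact subset of $\mathcal F$. Then there is $C$ such that for every tolerance $\varepsilon$ there is $w\in C^1(O;\bR^2)$ with $|w|\le\varepsilon$ and $|\partial_iw^i|\le CD_i$ for which $V+w$ solves $F=0$.
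\end{proposition}

\begin{proof}
Throughout, $\{i,j\}=\{1,2\}$ and $D$ denotes the scales of the original $V$. Each of the three steps uses a third of the tolerance.

\emph{Step 1: making both errors negative.} The inequalities defining $\mathcal F$ are convex constraints on $d$. By compactness and a partition of unity, there are $g>0$ and a bounded continuous $\hat d$ with $f_i\le\hat d_j-\frac12\hat d_i^2-g$ on $O$. Fix the field $v_i=p_i-D_i\hat d_i$. For any state put
\[
d=p-v,\qquad E^i=F^i-B_{ij}d_j+\tfrac12d_i^2 .
\]
Initially $-CD_i^2\le E^i\le-gD_i^2$ and $|B_{ij}d_j|\le MD_i^2$ for some $M$. By \eqref{oplus}, adding $\mu\otimes(n_0,\zeta)$ changes $E^i$ by $\mu_i(n_0-v\cdot\zeta)$.

Choose $a\in(0,1)$ with $M\sqrt{1-a^2}<g/4$. Cover $O$ by cells, each with a compactly supported cut-off function $0\le\chi\le1$, such that the sets $\{\chi=1\}$ still cover $O$. In each cell in turn, pick a point $z_0$ and apply Lemma~\ref{lem:corr} with
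\[
n=(v_2(z_0),0,1),\qquad
\gamma=\bigg(-a\chi\cos\theta\;B_{12},\ \Big(\frac{\sqrt{1-a^2\chi^2}}{1+a\chi\cos\theta}-1\Big)d_2\bigg),
\]
where $B_{12}$ and $d_2$ have their current values. This loop has mean zero. It multiplies $B_{12}$ by $1+a\chi\cos\theta$ and $B_{12}d_2$ by $\sqrt{1-a^2\chi^2}$. It does not change $B_{21}$ or $d_1$, and it changes $E^i$ by $\gamma_i\,(v_2(z_0)-v_2(z))$.

Each point is affected at most four times. So $\gamma$ is dominated by a continuous function that is known before the cover is chosen. If the cover is fine enough, $E^i$ changes by less than $gD_i^2/8$ in total. We then repeat the procedure with the players exchanged. The errors in Lemma~\ref{lem:corr} can be made as small as we wish. We obtain
\[
-CD_i^2\le E^i\le-\tfrac g2D_i^2,\qquad|B_{ij}d_j|\le\tfrac g4D_i^2,\qquad|d_i|\le CD_i,
\]
and each $B_{ij}$ has been multiplied by a factor between two positive constants. Hence $f\in[-G,0]^2$ for a constant $G$ that does not depend on $\varepsilon$.

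\emph{Step 2: separating the errors.} Let $Z=\{f\in[-81G,0]^2:f_1f_2=0\}$. By Lemma~\ref{lem:flex}, the shapes with $\hat B_{12}=\hat B_{21}=1$ and $f$ in a neighbourhood of $Z$ are flexible. This neighbourhood contains a small disc and two narrow sectors around the arms of $Z$. So there is a gauge $\Phi$ with $\Phi<1$ on $Z$ such that $\{\Phi\le1\}$ lies in the neighbourhood.

Choose continuous $2\pi$-periodic functions $\psi_1,\psi_2$ with values in $[0,3]$, mean one and disjoint supports. With cells and cut-offs as in Step 1, apply the loops
\[
n=(1,0,0),\qquad\gamma_i=\chi\,(\psi_i(\theta)-1)F^i .
\]
They leave $p$ and $B$ unchanged and multiply $F^i$ by $1-\chi+\chi\psi_i\in[0,3]$. Where $\chi=1$, one of the two errors becomes zero and remains zero. So $f$ ends up in $Z$, up to the errors of Lemma~\ref{lem:corr}. We take these so small that $\Phi(f)\le1$.

\emph{Step 3: removing the errors.} Iterate Lemma~\ref{lem:stage} with $b=1$ and $\mathcal K=\{\hat B_{12}=\hat B_{21}=1,\ \Phi(f)\le1\}$. The entries $\hat B_{ij}$ can only be $\pm1$, so by \eqref{lip} they do not change if $\rho$ is small. The shapes thus stay in $\mathcal K$, and \eqref{limit} completes the proof.
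\end{proof}

\section{Equilibrium analysis}\label{sec:analysis}

\subsection{The open-loop costs}\label{sec:ol}

In this subsection paths are parametrized by the remaining time $u\in[0,s]$. A prime denotes $d/du$, so that $X_i'$ is the selling rate. Consider the system
\begin{equation}\label{ol}
X_i'=Y_i^+,\qquad Y_i'=\lambda X_i+k\sum_{j\ne i}Y_j^+,\qquad X(0)=0,\quad Y(0)=q\in\bR^N .
\end{equation}
This is the forward-backward system of \cite{FHH}, written with positive parts as in \cite{FHH2}. Each $Y_i$ is non-decreasing. If $X_i(s)>0$, there is therefore $u_i\in[0,s)$ such that $X_i=0$ on $[0,u_i]$ and $Y_i>0$ on $(u_i,s]$. Player $i$ is active on $I_i=(u_i,s]$, an interval of length $\tau_i=s-u_i$.

A \emph{variation} is a Lipschitz solution of
\begin{equation}\label{var}
U_i=0\ \text{ on }[0,u_i],\qquad U_i''=\lambda U_i+k\sum_{j\ne i}U_j'\ \text{ on }I_i ,
\end{equation}
where the indices run over the players with $X_i(s)>0$.

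\begin{lemma}\label{lem:ol}
\begin{itemize}
\item[i)] For every $(t,x)\in\Omega$, exactly one path $X$ with $X(s)=x$ solves \eqref{ol} for some $q$. It is an open-loop Nash equilibrium. Its costs $\bar V$ are continuous on $\Omega$ and satisfy $0\le\bar V^i\le C|x|^2/s$. The rates $v=X'(s)$ satisfy $|v-x/s|\le C|x|$.
\item[ii)] On each face $\bar V$ is of class $C^1$. For each active $j$ there is a unique variation $U^{(j)}$ whose value at $s$ is the $j$-th unit vector. With $d=p-v$, the state of $\bar V$ satisfies
\begin{equation}\label{formulas}
B_{ij}=k\int_0^sX_i'\sum_{l\ne i}U_l^{(j)}du,\qquad d_i=-k\int_0^sX_i'\sum_{l\ne i}U_l^{(i)}du,\qquad F^i=\sum_{j\neq i}B_{ij}d_j-\frac12d_i^2 .
\end{equation}
\end{itemize}
\end{lemma}

The aggregate rate of $X$ is non-negative. Hence $X$ is the equilibrium of \cite[Section 4.1]{FHH} whenever the assumptions made there hold.

\begin{proof}
If two solutions have the same value at $s$, integration by parts gives
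\[
\int_0^s|X'-\tilde X'|^2\le\int_0^s(Y-\tilde Y)\cdot(X-\tilde X)'=-\lambda\int_0^s|X-\tilde X|^2 ,
\]
because the interaction terms add up to a total derivative. This proves uniqueness. Multiplying \eqref{var} by $U_i$ and summing shows in the same way that a variation with $U(s)=0$ vanishes.

Fix a non-empty set of players, and consider the parameters $q$ for which all of them have $X_i(s)>0$. Then $\max_j q_j>0$, so each $Y_i$ is either positive or strictly increasing. The Lipschitz function $Y\mapsto Y^+$ is thus differentiable along the solution at all but finitely many times. By dominated convergence, the solution and its costs are of class $C^1$ in $(s,q)$, and the derivatives of $X$ with respect to $q$ are variations. Such a derivative vanishes identically only for a zero increment of $q$. Hence $q\mapsto X(s)$ is a local diffeomorphism.

Its image is also closed in the open orthant, because
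\[
-k\sum_jx_j\le q_i\le x_i/s .
\]
So the image is the whole open orthant. Players with $x_l=0$ are included by taking $q_l=-k\sum_jx_j$. The bounds on $q$ and uniqueness show that $X$, $X'$ and $\bar V$ depend continuously on $(t,x)\in\Omega$.

For any other admissible path $\tilde X_i\ge0$ of player $i$, convexity and integration by parts show that her cost increases by at least
\[
k\int_0^{u_i}\tilde X_i\sum_{j\ne i}X_j'\,du\ge0 .
\]
Moreover, $0\le v_i-x_i/s\le\int_0^sX_i''\le\lambda sx_i+k\sum_jx_j$. This implies the bound on $\bar V$ and proves i).

The derivative of $\bar V^i$ along a variation $U$ is, after integration by parts,
\[
v_iU_i(s)+kx_i\sum_{l\ne i}U_l(s)-k\int_0^sX_i'\sum_{l\ne i}U_l\,du .
\]
This gives the first two formulas in \eqref{formulas}. Differentiating in $s$ at fixed $q$ gives $\partial_t\bar V^i-\sum_jv_j\partial_j\bar V^i+L^i(x,v)=0$, which is the third.
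\end{proof}

For the next two lemmas we label the active players so that $q_1\ge q_2\ge\cdots$. A difference $g=Y_i-Y_j$ solves $g'=\lambda\int_0^u\theta g-k\theta g$ for some function $0\le\theta\le1$, so it does not change sign. Hence
\[
X_1'\ge X_2'\ge\cdots,\qquad s=\tau_1\ge\tau_2\ge\cdots .
\]
The \emph{overlap} $\tau=\tau_2$ is the length of time during which at least two players are active. It is small near the terminal time, and also when one position is much larger than all others. The following estimate covers both regimes. It is uniform in the ratios between the positions.

\begin{lemma}\label{lem:overlap}
There are $c,C>0$, depending only on $N,\lambda$ and $T$, such that at every point with at least two active players and $k\tau\le c$, the state of $\bar V$ satisfies
\[
0<B_{ij}\le Ckx_i\quad(i\ne j),\qquad|d_i|+D_i\le Ck|x|,\qquad|f|\le C(k\tau)^{2/3}.
\]
\end{lemma}

\begin{proof}
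Let $\sh(u)=\sinh(\sqrt\lambda u)/\sqrt\lambda$, with $\sh(u)=u$ if $\lambda=0$. Put $H_j(u)=\sh((u-u_j)^+)/\sh(\tau_j)$. This function is non-decreasing, takes values in $[0,1]$, and has average at least $c$ over $I_j$. Let $G_l$ be the Dirichlet Green function of $-d^2/du^2+\lambda$ on $I_l$. Its explicit form shows that $|\partial_{u'}G_l(u,u')|\le1$. On $I_l$, equation \eqref{var} reads
\begin{equation}\label{green}
U_l^{(j)}(u)=1_{\{l=j\}}H_j(u)+k\int_{I_l}\partial_{u'}G_l(u,u')\sum_{i\ne l}U_i^{(j)}(u')\,du' .
\end{equation}
Put $\ell_i=\min(\tau_i,\tau)$. For $i\neq l$ the interval $I_i\cap I_l$ has length at most $\ell_i$. So the supremum $R$ of the absolute values of the last term in \eqref{green} satisfies $R\le k\ell_j+Nk\tau R$. Thus $R\le2k\ell_j$ if $k\tau$ is small.

The integrands in \eqref{formulas} vanish outside $[s-\ell_i,s]$. With $m_i=\int_{s-\ell_i}^sX_i'\in(0,x_i]$ we get
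\begin{equation}\label{errors}
|d_i|\le2Nk^2\ell_im_i,\qquad\Big|B_{ij}-k\int_0^sX_i'H_j\Big|\le2Nk^2\ell_jm_i .
\end{equation}
Both $X_i'$ and $H_j$ are non-decreasing. By Chebyshev's integral inequality,
\[
\int_0^sX_i'H_j\ge\frac{m_i}{\ell_i}\int_{s-\ell_i}^sH_j\ge\frac{m_i}\tau\int_{s-\tau}^sH_j\ge c\,\frac{m_i\ell_j}\tau .
\]
Hence $B_{ij}\ge\frac k2\int X_i'H_j>0$ if $k\tau$ is small. The upper bounds on $B$, $d$ and $D$ follow from \eqref{errors} and \eqref{D}.

For $l\ne1$ we have $B_{l1}\ge ckm_l$. Since $X_1'\ge X_l'$, we also have $B_{1l}\ge\frac k2\int X_l'H_l\ge ckm_l$. Furthermore $B_{12}\ge ckm_1$. The inequality $X_1''\le(\lambda s+Nk)X_1'$ shows that $X_1'$ varies by a bounded factor on $I_2$. As $X_2''\ge kX_1'$ there, it follows that $m_2\ge ck\tau m_1$.

Equation \eqref{D} implies $D_i^3\ge B_{ij}^2B_{ji}$ for all $j\ne i$. Therefore
\[
D_l\ge ckm_l\quad(l\ne1),\qquad D_1\ge c(k\tau)^{1/3}km_1 .
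\]
By \eqref{errors}, $\hat d_i=d_i/D_i$ is bounded by $C(k\tau)^{2/3}$. The claim follows, since $f_i=\sum_j\hat B_{ij}\hat d_j-\frac12\hat d_i^2$ by \eqref{formulas}.
\end{proof}

\subsection{Equilibria in the two-player game}

\begin{lemma}\label{lem:two}
On a face with two active players, $\bar V$ satisfies $B_{12},B_{21}>0$ and $|d|+|D|\le C|x|$, and $f$ takes values in a compact subset of $\mathcal F$.
\end{lemma}

\begin{proof}
Since $0\in\mathcal F$, Lemma~\ref{lem:overlap} covers the points with $\tau\le\tau_0$, for some $\tau_0>0$. At all other points $s\ge\tau_0$ and $kq_1\tau_0^2/2\le x_2\le x_1\le Cq_1$. So $(s,x/|x|)$ stays in a compact subset of $(0,\infty)^3$. Now $B$, $d$ and $D$ are continuous and homogeneous of degree one in $x$, and $f$ is homogeneous of degree zero. It therefore suffices to show that at each point
\begin{equation}\label{pointwise}
B_{12}>0,\qquad B_{21}>0,\qquad d_1d_2\ne B_{12}B_{21}.
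\end{equation}
Indeed, $D_1D_2=B_{12}B_{21}$, so the last condition says that $\hat d_1\hat d_2\ne1$. The map $d\mapsto(d_2-\frac12d_1^2,\,d_1-\frac12d_2^2)$ is then open at $\hat d$, and its value $f$ at $\hat d$ belongs to $\mathcal F$.

Let $\omega=\sqrt{\lambda+k^2/4}$. While both players are active, \eqref{var} decouples for the sum and the difference of the components. If $u_2=0$, this gives for $j\neq i$
\[
U_i^{(i)}=\frac{\sinh\omega u}{\sinh\omega s}\cosh\frac{k(s-u)}2,\qquad U_j^{(i)}=-\frac{\sinh\omega u}{\sinh\omega s}\sinh\frac{k(s-u)}2 .
\]
Thus $0<d_i<B_{ij}$, and \eqref{pointwise} holds.

Suppose now that $u_2>0$, and write $r=u-u_2$. The path $X$ is itself a variation. A second variation $P$ vanishes on $[0,u_2]$ and is given on $I_2$ by
\[
P_1=\frac{\sinh\omega r}\omega\sinh\frac{kr}2,\qquad P_2=\frac{\sinh\omega r}\omega\cosh\frac{kr}2 .
\]
Put $a=X_1(u_2)>0$, $b=X_1'(u_2)>0$ and $g(r)=a\omega\coth\omega r+b$. Solving \eqref{ol} on $I_2$ yields
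\[
X_1=gP_2-\tfrac{ka}2P_1,\qquad X_2=gP_1-\tfrac{ka}2P_2 .
\]
Since $\omega\ge k/2$, we have $g\tanh\frac{kr}2\le a\omega+b<g\coth\frac{kr}2$. Consequently
\begin{equation}\label{ratio}
\frac{X_2(u)}{P_2(u)}<\frac{X_1(u')}{P_1(u')}\qquad\text{for all }u,u'\in I_2 .
\end{equation}
In particular $\Delta=X_1(s)P_2(s)-X_2(s)P_1(s)>0$, and
\[
U^{(1)}=\frac{P_2(s)X-X_2(s)P}\Delta,\qquad U^{(2)}=\frac{X_1(s)P-P_1(s)X}\Delta .
\]
By \eqref{ratio}, $U_1^{(1)}$ and $U_2^{(2)}$ are positive on $I_2$. Hence $B_{12},B_{21}>0$. From \eqref{formulas} we also obtain
\[
B_{12}B_{21}-d_1d_2=\frac{k^2}\Delta\bigg(\int X_1'P_2\int X_2'X_1-\int X_2'P_1\int X_1'X_2\bigg).
\]
Here $X_1'P_2>X_2'P_1$ on $I_2$. Moreover $X_2'X_1-X_1'X_2\ge0$, because this function vanishes at $u_2$ and has derivative $k(X_1X_1'-X_2X_2')\ge0$. The right-hand side is therefore positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex} i)]
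By Lemma~\ref{lem:two}, Proposition~\ref{prop:large} applies to $\bar V$ on $\Omega_{\{1,2\}}$. We use the tolerance $\varepsilon x_1x_2$ and extend the correction $w$ by zero to the other faces. Then $V=\bar V+w$ is continuous. On faces with one active player, \eqref{formulas} gives $d=0$ and $F=0$. On $\Omega_{\{1,2\}}$ the function $V$ solves $F=0$, and
\[
\partial_iV^i-x_i/s=(v_i-x_i/s)+d_i+\partial_iw^i=O(|x|).
\]
The assertion follows from Proposition~\ref{prop:ver}.
\end{proof}

\subsection{Equilibria in the $N$-player game}

For $N\ge3$, correcting $\bar V$ on one face changes the boundary values of all larger faces. We therefore have to extend each correction to the whole state space.

Throughout this subsection $k(T+1)$ is so small that Lemma~\ref{lem:overlap} applies everywhere. On every face with at least two active players, the shapes of $\bar V$ then lie within distance
\[
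\delta_0=C\big(k(T+1)\big)^{2/3}
\]
of $\mathcal P$. We abbreviate $[\,\cdot\,]=[\,\cdot\,]_{\bar V}$ on these faces.

\begin{lemma}\label{lem:ext}
Let $|S|\ge2$ and $\delta>0$. There is a tolerance $\varepsilon_S$ on $\Omega_S$ with the following property. Every $w\in C^1(\Omega_S;\bR^S)$ with $|w|\le\varepsilon_S$ and $[\nabla w]\le\delta$ has a continuous extension $W:\Omega\to\bR^N$ such that
\begin{itemize}
\item[i)] $W^l=0$ for $l\notin S$, and $W=0$ on $\Omega_{S'}$ unless $S'\supset S$;
\item[ii)] for $S'\supset S$, the function $W$ is of class $C^1$ on $\Omega_{S'}$ and satisfies $|W(t,x)|\le|w(t,x_S)|$ and $[\nabla W]\le C\delta$ there.
\end{itemize}
Here $x_S=(x_i)_{i\in S}$, and $C$ depends only on $N$.
\end{lemma}

\begin{proof}
We first show that for $i\in S$ the functions $p_i$ and $D_i$ of $\bar V$ are continuous on $\Omega$ at each point $z\in\Omega_S$. Let $z'\to z$ within a face $\Omega_{S'}$ with $S'\supset S$. The paths $X$ and $X'$ converge, and so do the times $u_i$ for $i\in S$. For $l\in S'\setminus S$ we have $\tau_l\to0$, because $x_l\ge k\tau_l^2\max_jq_j/2$.

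Equation \eqref{green} is a uniform contraction, and its data converge boundedly almost everywhere. By its Neumann series, the $U^{(j)}$ converge in the same sense. So $B_{ij}$ and $p_i$ converge for $i,j\in S$. For $l\notin S$, the bound $B_{lj}\le Ckx_l$ gives $D_l\to0$. For $i\in S$, the scales $D_i$ are bounded above, and they are bounded away from zero since $D_i^3\ge B_{ij}^2B_{ji}$. Their limit points solve \eqref{D} on $\Omega_S$, so they converge.

By a partition of unity there is thus a smooth function $h>0$ on $\Omega_S$ such that, for $i\in S$,
\begin{equation}\label{tube}
\tfrac12\le\frac{D_i(t,x)}{D_i(t,x_S)}\le2,\quad|p_i(t,x)-p_i(t,x_S)|\le D_i(t,x_S)\qquad\text{whenever }\sum_{l\notin S}x_l\le h(t,x_S).
\end{equation}
Choose a smooth function $\chi:\bR\to[0,1]$ that equals one near $0$ and vanishes on $[1,\infty)$. On the faces with $S'\supset S$ put
\[
W^i(t,x)=w^i(t,x_S)\,\chi_S(t,x),\qquad\chi_S(t,x)=\chi\Big(\sum_{l\notin S}x_l\Big/h(t,x_S)\Big),\qquad i\in S .
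\]
All other values are set to zero. If $\varepsilon_S\le\min_{i\in S}x_i$, then $W$ is continuous.

We have $\nabla W=\chi_S\nabla w+w\otimes\nabla\chi_S$. By \eqref{tube} and \eqref{units}, the first term has norm at most $C\delta$. Over a compact subset of $\Omega_S$, and within the region in \eqref{tube}, the quantities $p$, $D$, $\nabla\chi_S$ and $1/D_i$ for $i\in S$ are bounded. So the second term has norm at most $\delta$ if $\varepsilon_S$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex} ii)]
For $m=1,\dots,N$ we construct continuous functions $V_m$ on $\Omega$ that are of class $C^1$ on each face, solve $F=0$ on all faces with at most $m$ active players, and satisfy
\[
[\nabla(V_m-\bar V)]\le\delta_m
\]
on all faces with at least two active players. We start with $V_1=\bar V$ and $\delta_1=0$.

Suppose that $V_m$ has been constructed and that $\delta_0$ and $\delta_m$ are small. Let $|S|=m+1$. By \eqref{lip}, the shapes of $V_m$ on $\Omega_S$ lie within distance $\delta_0+C\delta_m$ of $\mathcal P$, and the norms of $V_m$ and $\bar V$ are comparable. Proposition~\ref{prop:small} yields a correction $w_S$ on $\Omega_S$ with $[\nabla w_S]\le C\sqrt{\delta_0+\delta_m}$. We may require that $|w_S|$ is bounded both by the tolerance of Lemma~\ref{lem:ext} and by $2^{-N}\varepsilon|x_S|^2$.

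Let $W_S$ be its extension, and put $V_{m+1}=V_m+\sum_{|S|=m+1}W_S$. The function $W_S$ vanishes on every face other than $\Omega_S$ with at most $m+1$ active players. So $V_{m+1}$ has the required properties with
\[
\delta_{m+1}=C\sqrt{\delta_0+\delta_m},
\]
where $C$ depends only on $N$. If $\kappa$ is small enough, all of $\delta_0,\dots,\delta_N$ are as small as needed.

The function $V=V_N$ solves $F=0$ on every face. It satisfies $|V-\bar V|\le\varepsilon|x|^2$, and $V^i=0$ where $x_i=0$. Its rates differ from those of $\bar V$ by at most $\delta_ND_i$. By Lemmas~\ref{lem:ol} and~\ref{lem:overlap} they obey \eqref{growth}, and Proposition~\ref{prop:ver} applies.
\end{proof}

\subsection{Non-existence of scale invariant equilibria}

We use the representation theorem of Bers and Nirenberg \cite{BN}. Suppose that a complex-valued $C^1$ function $\psi$ on a disc satisfies
\begin{equation}\label{BN}
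|\bar\partial\psi|\le\varrho\,|\partial\psi|+C|\psi|
\end{equation}
with constants $\varrho<1$ and $C$. Then on every smaller disc $\psi=e^{\phi}\,(H\circ\Theta)$, where $\phi$ is continuous, $\Theta$ is a homeomorphism and $H$ is holomorphic. In particular, if $\psi$ vanishes on a non-empty open subset of the disc, it vanishes on the whole disc.

We compare a hypothetical equilibrium with the quadratic solution of the game without drop-out, which comes from Riccati equations of the type considered in \cite{CLV}. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:ric}
For two players there is $s_1\in(0,T)$ such that for $0<s<s_1$ the equation $F=0$ has a solution
\[
V^{*i}=\tfrac12c_1(s)x_i^2+c_2(s)x_ix_j+\tfrac12c_3(s)x_j^2,\qquad\{i,j\}=\{1,2\},
\]
with $c_1>0$, $0<c_2<k$, $c_3<0$ and $(c_1,c_2,c_3)=(1/s,k/2,0)+O(s)$. In particular, its rates $p_i^*$ and the entries $B^*_{ij}=(k-c_2)x_i-c_3x_j$ are positive on the open quadrant.
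\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:non}]
Let $\varphi$ be a scale invariant equilibrium with costs $V$. Then $V$ is homogeneous of degree two in $x$. We consider only the face $\Omega_{\{1,2\}}$ and write $r=x_2/x_1$. Along an outcome,
\[
\int(\xi^i)^2=\frac{x_i^2}s+\int\Big(\xi^i-\frac{x_i}s\Big)^2 .
\]
Together with \eqref{twap}, this gives
\begin{equation}\label{exp}
V^i=\frac{x_i^2}{2s}+\frac k2x_1x_2+O(s|x|^2).
\end{equation}

\emph{Step 1: $V$ is of class $C^1$ and solves $F=0$ with $p=\varphi$.} An initial piece of a $1$-deviation can be continued by an outcome. Hence
\begin{equation}\label{dpp}
V^1(t,x)\le\int_t^{t''}L^1(X,\xi)\,dt'+V^1(t'',X_{t''}),
\end{equation}
with equality along outcomes.

Player $1$ can make the ratio $X^2/X^1$ follow any positive Lipschitz path $r(\cdot)$. To do so she solves the linear equation $\dot X^2=-X^2\varphi_2(\cdot,1/r,1)$ and chooses $X^1=X^2/r$. Let $(t,r)$ and $(\tilde t,\tilde r)$ be at a small distance $h$ in a compact set. Follow an outcome from $(t,1,r)$ up to $t''=t+2h$, where it has ratio $r''=r+O(h)$. By homogeneity,
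\[
V^1(t,1,r)=V^1(t'',1,r'')+O(h).
\]
From $(\tilde t,1,\tilde r)$, player $1$ can steer the ratio linearly to $r''$ with bounded rates. So \eqref{dpp} gives $V^1(\tilde t,1,\tilde r)\le V^1(t,1,r)+O(h)$. Thus $V^1$ is locally Lipschitz, and by symmetry so is $V^2$.

At a point of differentiability, apply \eqref{dpp} to a constant rate $a$. This yields
\[
\partial_tV^1-a\,\partial_1V^1-\varphi_2\,\partial_2V^1+L^1(x,(a,\varphi_2))\ge0\qquad\text{for all }a\in\bR ,
\]
and outcomes give equality for $a=\varphi_1$. The same holds for player $2$. Hence $p=\varphi$ and $F=0$ almost everywhere. Euler's identity $x_1\partial_1V^i+x_2\partial_2V^i=2V^i$ now shows that all first derivatives agree almost everywhere with continuous functions. This proves the claim.

\emph{Step 2: $B_{12}$ and $B_{21}$ are non-negative and bounded for $\frac12\le r\le2$ and small $s$.} Put $g(t,r)=V^1(t,1,r)-kr$ and $A=2g+kr$. At $x=(1,r)$ we have $g_r=-B_{12}$ and, by Euler's identity, $\varphi_1=A-rg_r$. The equation $F^1=0$ becomes
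\[
g_t-\beta g_r=\tfrac12A^2-\tfrac\lambda2,\qquad\beta=\varphi_2-\tfrac r2(A+\varphi_1).
\]
For $\frac14\le r\le4$, expansion \eqref{exp} gives $A=1/s+O(s)$. So $A>0$ for small $s$, and by \eqref{growth} both $\beta$ and $B_{12}$ are bounded.

Start two solutions $r_-\le r_+$ of $\dot r=-\beta$ in $[\frac12,2]$ at the same time close to $T$, and continue them together if they meet. They remain in $[\frac14,4]$ up to $T$. The difference $\Delta=g(t,r_+)-g(t,r_-)$ satisfies
\[
\dot\Delta=\tfrac12\big(A(t,r_+)+A(t,r_-)\big)\big(2\Delta+k(r_+-r_-)\big).
\]
If $\Delta$ were initially positive, it would increase. But $\Delta=-\frac k2(r_+-r_-)+O(s)$ by \eqref{exp}. So $g$ is non-increasing in $r$, that is, $B_{12}\ge0$. The argument for $B_{21}$ is symmetric.

\emph{Step 3: $V=V^*$ for $s<s_1$.} Put $W=V-V^*$, $\tilde p=\frac12(p+p^*)$ and $\tilde B=\frac12(B+B^*)$. Since $F$ is quadratic in the gradient,
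\[
\partial_tW^i-\tilde p_1\partial_1W^i-\tilde p_2\partial_2W^i+\tilde B_{ij}\partial_jW^j=0,\qquad\{i,j\}=\{1,2\}.
\]
Write $W^i=(x_1/s)^2Z^i(t,r)$. Evaluating the coefficients at $x=(1,r)$, we obtain
\begin{equation}\label{ell}
\begin{split}
Z^1_t+(r\tilde p_1-\tilde p_2)Z^1_r+\tilde B_{12}Z^2_r&=2(\tilde p_1-1/s)Z^1,\\
Z^2_t+(r\tilde p_1-\tilde p_2)Z^2_r-r\tilde B_{21}Z^1_r&=2(\tilde p_1-1/s)Z^2-2\tilde B_{21}Z^1 .
\end{split}
\end{equation}
Regard $\psi=Z^2+\mathrm iZ^1$ as a function of $t+\mathrm ir$. Consider a region in which the coefficients of \eqref{ell} are bounded and $\tilde B_{12}$ and $r\tilde B_{21}$ have a positive lower bound. There
\[
\det\nabla\psi=r\tilde B_{21}(Z^1_r)^2+\tilde B_{12}(Z^2_r)^2+O(|\psi||\psi_r|),\qquad|\psi_t|\le C(|\psi_r|+|\psi|).
\]
Hence $|\nabla\psi|^2\le K\det\nabla\psi+C|\psi|^2$ for some $K>2$. Since $|\nabla\psi|^2=2(|\partial\psi|^2+|\bar\partial\psi|^2)$ and $\det\nabla\psi=|\partial\psi|^2-|\bar\partial\psi|^2$, this implies \eqref{BN}.

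Near the point $(T,1)$, the coefficients are bounded by \eqref{growth} and Step 2, and $\tilde B_{ij}\ge B^*_{ij}/2\ge c>0$. Moreover, $Z=O(s^3)$ by \eqref{exp}, and $Z_r=O(s^2)$ because $B-B^*$ and $p-p^*$ are bounded. By \eqref{ell}, also $Z_t=O(s^2)$. The extension of $\psi$ by zero to $t\ge T$ is therefore of class $C^1$ and satisfies \eqref{BN} on a disc around $(T,1)$. So $\psi$ vanishes on this disc.

The interior of the zero set of $\psi$ in $(T-s_1,T)\times(0,\infty)$ is thus non-empty. At any of its limit points in this strip we have $\nabla W=0$, so that $\tilde B_{ij}=B^*_{ij}>0$. By continuity, \eqref{BN} holds on a disc around such a point, and $\psi$ vanishes on that disc. Since the strip is connected, $\psi\equiv0$.

\emph{Step 4: conclusion.} For $s<s_1$, both players sell at the positive rates $p^*$ as long as both are active. So the running cost of player $1$ is non-negative along every outcome, and $V^1\ge0$. On the other hand,
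\[
V^1(t,x_1,1)=V^{*1}(t,x_1,1)\longrightarrow\tfrac12c_3(s)<0\qquad\text{as }x_1\to0 .
\]
This contradiction proves the first assertion.

For the second, let $\varphi$ be any equilibrium. Then $\varphi^a(t,x)=\varphi(t,ax)/a$ is an equilibrium for every $a>0$. The set $\{a:\varphi^a=\varphi\}$ is a closed proper subgroup of $(0,\infty)$, and hence is countable. So there are uncountably many distinct $\varphi^a$.
\end{proof}

\section{Conclusion and outlook}\label{sec:concl}

The drop-out constraint has very different effects on open-loop and closed-loop play. For sellers with constant coefficients, the open-loop equilibrium is regular and scale invariant. In our class of feedback profiles, a Markov perfect equilibrium can be neither scale invariant nor unique. Equilibria still exist for two players, and for any number of players under weak interaction. In these cases the open-loop costs are limits of costs of exact subgame-perfect equilibria.

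Several questions remain open. We have not proved existence for $N\ge3$ and large $\kappa$. Our method would require a version of Proposition~\ref{prop:large} for more players that is compatible with the extension from one face to the next. Our equilibria are only shown to be continuous on each face, and we do not know whether locally Lipschitz equilibria exist. Theorem~\ref{thm:non} does not cover feedback rules that are discontinuous within a face. Finally, in markets with both buyers and sellers the entries of $B$ need not be positive, and the estimates of Section~\ref{sec:ol} do not apply.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:flex} ii)]
For two players $D_i^2=B_{ij}^{4/3}B_{ji}^{2/3}$. At $p=0$ and $B_{12}=B_{21}=1$, formula \eqref{oplus} therefore gives
\[
df_y(\mu\otimes n)_i=n_0\mu_i+\mu_j\zeta_j+\tfrac23f_i(2\mu_i\zeta_j+\mu_j\zeta_i),\qquad\{i,j\}=\{1,2\}.
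\]
For $r\in\bR$ put
\[
\mu=(1,r),\qquad\zeta_1=r^2+\tfrac13(4rf_1-2f_2),\qquad\zeta_2=1+\tfrac13(4rf_2-2r^2f_1),
\]
and choose $n_0$ so that the first component of $df_y(\mu\otimes n)$ vanishes. Then the second component vanishes too. For each $r$ this is a family of waves that is continuous in $f$.

By symmetry we may assume that $f=(0,-\frac32g)$ with $g>0$. Then $\zeta_1=r^2+g$, $\zeta_2=1-2gr$ and $n_0=-r\zeta_2$. The drift $Q_i$ is the coefficient of $h^2$ in $F^i-f_iD_i^2$, with $f_i$ held fixed. Since $D_2^2=(1-h\zeta_2)^{2/3}(1-hr\zeta_1)^{4/3}$, we find
\[
Q_1(r)=-\tfrac12\zeta_1^2-r\zeta_2^2,\qquad
Q_2(r)=-\tfrac12r^2\zeta_2^2-r\zeta_1^2+\tfrac g6\big(2r^2\zeta_1^2+8r\zeta_1\zeta_2-\zeta_2^2\big).
\]
In particular,
\[
\lim_{r\to\infty}\frac{Q(r)}{r^6}=\big(0,\tfrac g3\big),\qquad Q(0)=-\tfrac g6(3g,1),\qquad Q_1(-1)=\tfrac12+3g+\tfrac72g^2,\qquad Q_2(-1)\le\tfrac12 .
\]
Suppose that $\alpha\ne0$ and $\alpha\cdot Q(r)\ge0$ for all $r$. The first two relations give $0\le\alpha_2\le-3g\alpha_1$, so $\alpha_1<0$. But then
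\[
\alpha\cdot Q(-1)\le\alpha_1\big(Q_1(-1)-\tfrac32g\big)<0,
\]
a contradiction. Hence $\alpha\cdot Q(r)<0$ on an open set of $r$.

Finally, for $\nu=(0,1)$,
\[
\alpha\cdot df_y(\nu\otimes n)=(\alpha_1-2g^2\alpha_2)-r(2g\alpha_1+\alpha_2).
\]
The two brackets cannot both vanish, because $1+4g^3\ne0$. So this expression is zero for at most one $r$, and a good wave exists.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ric}]
Comparing coefficients in $F=0$ gives, with derivatives taken in $s$,
\[
c_1'=-c_1^2+2c_2(k-c_2)+\lambda,\qquad c_2'=c_1(k-2c_2)-c_2c_3,\qquad c_3'=-c_2^2-2c_1c_3 .
\]
For $a=(c_1-1/s,\ c_2-k/2,\ c_3)$ this system reads $a'=-2a/s+R(a)$, where $R$ is a polynomial map with $R_3(0)=-k^2/4$. For small $s_1$, the equation
\[
a(s)=\frac1{s^2}\int_0^su^2R(a(u))\,du
\]
is a contraction on the unit ball of $C([0,s_1];\bR^3)$. Its solution satisfies $a(s)=sR(0)/3+O(s^2)$. In particular $c_3=-k^2s/12+O(s^2)$, and all the claimed signs hold after decreasing $s_1$.
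\end{proof}

\end{document}
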